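# THE THRESHOLD OF POLYNOMIAL COMPLEXITY FOR NONLINEAR EQUATIONS IN $\ell_p$ NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Newton iteration converges from a ball of radius $\Gamma$ about a simple zero if $A_2\Gamma<1/3$, where $2A_2$ is the normalized Lipschitz constant of the derivative on that ball. We determine how far any efficient algorithm can relax this condition when no bound is assumed outside the ball. Each $\ell_p$ norm has a threshold $\rho_p$. Below it, $O(N)$ evaluations bring us within fast reach of the zero in dimension $N$. Above it, exponentially many are needed. For operators given by programs, and $p$ rational or infinite, the same number separates polynomial time from NP-hardness. The threshold is $1/3$ for $p=1$, is $1/2$ for $p=2,\infty$, and lies strictly between these values otherwise.

## 1. INTRODUCTION

A local convergence theorem says how good a starting point one particular iteration needs. Traub and Woźniakowski [77] asked in addition how good it must be for the cost to be small. For Newton iteration they found that $A_2\Gamma<1/3$ is the sharp condition for convergence, that the cost can grow logarithmically as this bound is approached, and that $A_2\Gamma\le 1/4$ gives good complexity. They conjectured that every superlinear iteration shows such a gap between convergence and complexity.

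We ask their question for all algorithms at once. How good must the starting point be for *some* algorithm to be efficient?

In every norm the data determine the zero when $A_2\Gamma<1/2$. Efficient computation can break down earlier, at a number $\rho_p$ that depends on the norm. Above $\rho_p$ it is NP-hard even to reduce the residual below half its initial value. In the $\ell_1$ norm $\rho_1=1/3$. Thus, **unless P = NP, no polynomial-time algorithm improves on the constant of Newton iteration in all norms.** For $1\le p<\infty$, Newton iteration with a fixed damping factor handles every bound below the threshold. Between $\rho_p$ and $1/2$, for starts a small fixed margin inside the ball, the problem is equivalent to finding the source of a succinctly described tournament.

As in Traub and Woźniakowski [77], the Lipschitz condition is imposed only on the ball. Our lower bounds for $p<\infty$ use this, together with starting points near the boundary. For $p=\infty$ we obtain the same threshold under a global Lipschitz condition, with randomized reductions. Statements about running time concern operators given by programs, with $p$ rational or infinite.

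The radius of Newton iteration was also obtained by Rheinboldt [78] and was generalized by Wang [00]. Polyak and Tremba [17] enlarge convergence domains by damping. Exponential bounds on evaluations are known for Lipschitz equations (Sikorski [84]) and Brouwer fixed points (Hirsch, Papadimitriou and Vavasis [89]). The closest such result is that of Su, Zhang and Zhao [26], for nondegenerate gradient equations on a ball. These lower bounds do not identify a critical starting radius. We borrow two ideas. Hiding a random direction from a local oracle goes back to Nemirovski and Yudin [83]. Turning such a bound into computational hardness by list decoding is due to Dobzinski and Vondrák [12], who did this for submodular optimization.

Section 2 defines the thresholds and gives iterations that work below them. Section 3 proves the lower bounds and classifies the intermediate range. Theorem 3.4 collects the results.

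## 2. CONVERGENCE BELOW THE THRESHOLD

Let $F:D\subset B_1\to B_2$ be continuously differentiable, where $B_1,B_2$ are real Banach spaces and $D$ is open. Let $\alpha$ be a simple zero and suppose $J=\{x:\|x-\alpha\|\le\Gamma\}\subset D$. Put

(2.1) $\displaystyle A_2=\sup_{x,y\in J}\frac{\|F'(\alpha)^{-1}(F'(x)-F'(y))\|}{2\|x-y\|}.$

**Definition 2.1**

The triple $(F,x_0,\Gamma)$ is a *problem of size $\rho$* if, for some simple zero $\alpha$, we have $x_0\in J$ and $A_2\Gamma\le\rho$. It has *margin* $\sigma$ if $\|x_0-\alpha\|\le(1-\sigma)\Gamma$. A point $x$ *locates* $\alpha$ if $\|x-\alpha\|\le\Gamma/2$. ■

An algorithm is given $x_0$ and $\Gamma$, while $\rho$ is fixed. If $\rho\le1/2$ and $x$ locates $\alpha$, then $A_2\|x-\alpha\|\le1/4$. From there Newton iteration reduces the error by a factor $\varepsilon\le 1/2$ in $\lceil\lg(1+\lg1/\varepsilon)\rceil$ steps (Traub and Woźniakowski [77, Theorem 3.2]). It is therefore enough to study the cost of locating $\alpha$.

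Write $L=2A_2$, $u=x-\alpha$ and $F'(\alpha)^{-1}F(\alpha+u)=u+H(u)$. Then $H(0)=0$, $H'(0)=0$, and $H'$ has Lipschitz constant $L$. If $L\|u\|<1$, the Newton correction $d=d(x)=F'(x)^{-1}F(x)$ exists and

(2.2) $d-u=H(u)-H'(u)d.$

**Lemma 2.1**

Let $H$ be any map on a ball about $0$ with $H(0)=0$, $H'(0)=0$ and $H'$ Lipschitz with constant $L$. For $u$ in this ball and any vector $d$,

(2.3) $\displaystyle \|H(u)-H'(u)d\|\le L\|u\|\int_0^1\|d-tu\|\,dt.$

For a problem of size $\rho<1/2$, with $V=2\rho$, every $x\in J$ satisfies

(2.4) $\|d(x)-u\|\le L\|u\|\,\|d(x)\|\le V\|d(x)\|.$

In particular, $(1-V)\|d(x)\|\le\|u\|\le2\|d(x)\|$.

**Proof**

Let $g(s)=H(su)-H'(su)(d-(1-s)u)$. Then $g(0)=0$, $g(1)=H(u)-H'(u)d$, and

$$g(s')-g(s)=-\{H'(s'u)-H'(su)\}(d-(1-s)u)+O(|s'-s|^2).$$

Summing over finer and finer partitions gives (2.3). By convexity the integral is at most $(\|d\|+\|d-u\|)/2$. With (2.2) and $L\|u\|<1$ this gives (2.4). ■

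**Corollary 2.1**

A problem of size $\rho<1/2$ determines $\alpha$ uniquely. This fails for $\rho=1/2$.

**Proof**

If $\alpha$ and $\alpha'$ both qualify, their midpoint $m$ lies in both balls. Adding (2.4) for the two zeros gives $2\|d(m)\|\le2V\|d(m)\|$. Hence $d(m)=0$ and $\alpha=m=\alpha'$. For $\rho=1/2$ take $F(x)=x^2-1$, $x_0=0$ and $\Gamma=1$. ■

We first show that the cost need not grow as $\rho$ approaches $1/3$.

**Theorem 2.1**

In any Banach space, consider the iteration

$$y=x-d(x),\qquad m=\frac{x+y}2,\qquad z=m-d(m),\qquad x^+=\frac{y+6z}7.$$

For a problem of size $1/3$ and $x\in J$,

$$\|x^+-\alpha\|\le\tfrac{20}7A_2\|x-\alpha\|^2.$$

Four steps, that is, eight Newton corrections, locate $\alpha$.

**Proof**

Scale so that $\alpha=0$ and $L=1$, and let $e=\|x\|\le2/3$. By (2.2), $\|y\|\le e^2/(2(1-e))\le e$. Likewise $\|m\|,\|z\|\le e$.

Let $\psi$ be a functional of norm one and $h=\psi\circ H$. The Newton equation reads $\psi(y)=-h(x)-h'(x)(y-x)$. Taylor's formula at $x$ gives

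$$h(m)\le h(x)+\tfrac12h'(x)(y-x)+\tfrac12e^2\le\tfrac34e^2-\tfrac12\psi(y).$$

Taylor's formula at $0$ and at $m$ gives

$$-\tfrac1{32}e^2\le h(m/4)\le h(m)-\tfrac34h'(m)m+\tfrac9{32}e^2.$$

Therefore

$$\psi(z)=h'(m)m-h(m)-h'(m)z\le\tfrac13h(m)+\tfrac5{12}e^2+e^2\le\tfrac53e^2-\tfrac16\psi(y).$$

Since $\psi$ is arbitrary, $\|x^+\|\le\frac{10}7e^2$. Four steps multiply the error by at most $(20/21)^{15}<1/2$. ■

**Remark 2.1**

Newton iteration itself slows down at $1/3$ even for a quadratic map. In $\ell_1^3$, with basis vectors $f_i$ indexed cyclically, define a symmetric bilinear map by $B(f_i,f_i)=f_{i+1}$ and $B(f_i,f_{i+1})=-f_{i+1}$. For $F(x)=x+\frac12B(x,x)$ we have $A_2=1/2$, and a Newton step sends $sf_i$ to $\frac{s^2}{2(1-s)}f_{i+1}$. The cost tends to infinity as $s\uparrow2/3$. This confirms Conjecture 3.2 of Traub and Woźniakowski [77]. ■

Beyond $1/3$ the Newton direction can be tangent to the sphere about $\alpha$, and then no damping reduces the error. We measure how soon this can happen.

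**Definition 2.2**

Let $1\le p<\infty$. An *obstruction* in $\ell_p^m$ is a triple $(u,d,h)$ such that

(i) $\|u\|=1$ and $\|u+sd\|\ge1$ for all real $s$;

(ii) $h$ is a real function on the unit ball with $h(0)=0$, $h'(0)=0$ and $h'$ Lipschitz with constant $1$;

(iii) $h(u)-h'(u)d>0$.

Its *ratio* is $\gamma=\|d-u\|/(h(u)-h'(u)d)$. The *threshold* is

$$\rho_p=\tfrac12\min(1,\inf\gamma),$$

where the infimum is over all $m$ and all obstructions. We set $\rho_\infty=1/2$. ■

**Theorem 2.2**

Let $1\le p<\infty$ and $\rho<\rho_p$. There are $\theta>0$ and $q<1$, depending only on $p$ and $\rho$, such that for every problem of size $\rho$ in $\ell_p^N$ and every $x\in J$,

$$\|x-\theta d(x)-\alpha\|\le q\|x-\alpha\|.$$

**Proof**

Take $\alpha=0$, $\Gamma=1$ and $V=2\rho$. Choose $\beta\in(0,1/2)$ with $V/(1-2\beta)<2\rho_p$. We claim that

(2.5) $j(d(u))>\beta\|u\|$

whenever $0\ne u\in J$ and $j$ is a norming functional of $u$.

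Suppose not. Since $j(d(su))/\|su\|\to1$ as $s\downarrow0$, equality holds in (2.5) at some point of the segment $(0,u]$. Rescale so that this point, again called $u$, is a unit vector. The Lipschitz constant of $H'$ remains at most $V$.

Let $\psi$ be a norming functional of $d-u$. Put $h=\psi\circ H/V$ and $\tilde d=d-\beta u$. Then $j(\tilde d)=0$, so $\|u+s\tilde d\|\ge1$ for all $s$. By (2.2),

$$V(h(u)-h'(u)\tilde d)\ge\|d-u\|-\beta\ge\|\tilde d-u\|-2\beta\ge(1-2\beta)\|\tilde d-u\|.$$

This is an obstruction of ratio less than $2\rho_p$, which is impossible. Hence (2.5) holds.

With $G=F'(\alpha)^{-1}F$ we have

$$G'(x)(d(x)-d(y))=G(x)-G(y)+(G'(y)-G'(x))d(y).$$

It follows that $d$ is Lipschitz on $J$ with constant $K=2/(1-V)^2$. Let $\theta=\beta/(4K^2)$, $e=\|u\|$ and $u^+=u-\theta d(u)$. The point $v=eu^+/\|u^+\|$ lies in $J$, and $\|v-u\|\le2\theta Ke$. If $j$ norms $v$, then (2.5) at $v$ gives

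$$\|u^+\|=j(u)-\theta j(d(u))\le e-\theta(\beta e-2\theta K^2e)=(1-\theta\beta/2)e.\qquad■$$

**Theorem 2.3**

We have $\rho_1=1/3$ and $\rho_2=1/2$. For every other finite $p$, $1/3<\rho_p<1/2$.

**Proof**

For an obstruction put $\nu(t)=\|d-tu\|$. By (2.3), $\gamma\ge\nu(1)/\int_0^1\nu$. If $p=2$, then $\nu$ increases on $[0,1]$, so $\gamma\ge1$ and $\rho_2=1/2$.

For any $p$ we have $\nu(1)\ge1$ and $\nu(t)\le\nu(1)+1-t$, so $\gamma\ge2/3$. If $\gamma\to2/3$ along a sequence, then $\nu(1)\to1$ and $\int\nu\to3/2$, and convexity gives $\|d\|\to2$. For $1<p<\infty$, uniform convexity applied to $u$ and $d-u$ then gives $\|d-2u\|\to0$. This contradicts $\|u-d/2\|\ge1$, so $\rho_p>1/3$.

For the upper bounds we use $h(z)=-\frac12B(z,z)$, where $B$ is a symmetric bilinear form of norm one. Then

(2.6) $\gamma=\|d-u\|/B(u,d-u/2).$

For $p=1$ take

(2.7) $u=(1,0),\qquad d=(1,\beta),\ \beta>1,\qquad B(z,z)=(z_1+z_2)^2.$

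The ratio $\beta/(\beta+\frac12)$ tends to $2/3$ as $\beta\downarrow1$. Hence $\rho_1=1/3$.

Now let $1<p<\infty$ and $p\ne2$. In $\ell_p^2$ use the standard basis if $p<2$, and the basis $2^{-1/p}(1,\pm1)$ if $p>2$. In these coordinates:

- the norm is invariant under sign changes and under exchange of the coordinates;
- $\|(a,b)\|\ge(a^2+b^2)^{1/2}$, with equality only on the axes;
- $n(s)=\log\|(1,s)\|$ is even and $C^1$, and $n(s)-ks^2/2$ is convex near $0$ for some $k>1$.

We claim that for all small $s,t$, some symmetric form of norm one attains its norm at the pair $(1,s),(t,1)$. Consider

$$B(z,z')=z_1z_2'+z_2z_1'+\beta_1z_1z_1'+\beta_2z_2z_2'.$$

When $\beta_1=\beta_2=0$, its norm is attained only at the two basis vectors, up to signs and order. For small $\beta_1,\beta_2$, compactness therefore shows that $\log\|B\|$ is the maximum, over a fixed small neighborhood of $0$, of

$$\log(1+st+\beta_1t+\beta_2s)-n(s)-n(t).$$

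This function is concave there because $k>1$. A prescribed point $(s,t)$ is critical exactly when $(\beta_1,\beta_2)$ solves a linear system, whose matrix tends to the identity and whose right side tends to $0$ as $(s,t)\to0$. Solving this system and normalizing $B$ proves the claim.

Take a small $s>0$ and let $u$ be the unit vector in the direction $(1,-s)$. Its norming functional vanishes at $v=(t,1)$, where $t=n'(s)/(1-sn'(s))>s$. The norming functional of $v$ is positive at $u$, since

$$n'(t)-s(1-tn'(t))\ge kt-s>0.$$

Thus $\|d-u\|<\|d-u/2\|$ for $d=\lambda v$ with $\lambda$ large. By the claim we may choose $B$ with $B(u,d-u/2)=\|d-u/2\|$. Then (2.6) gives $\gamma<1$. ■

In the maximum norm we shrink the coordinates of the Newton correction separately.

**Theorem 2.4**

For a problem of size $\rho<1/2$ in $\ell_\infty^N$, let $V=2\rho$, $d=d(x)$ and

$$x^+=x-s,\qquad s_i=\operatorname{sign}(d_i)\,(|d_i|-V\|d\|)_+.$$

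This iteration stays in $J$ and locates $\alpha$ in $\lceil4N/(1-V)\rceil$ steps.

**Proof**

By (2.4), $|u_i-d_i|\le V\|d\|$. Hence $s_i$ lies between $0$ and $u_i$, and $|u_i-s_i|=|u_i|-|s_i|$. As long as $\|u\|>\Gamma/2$, we have $\|s\|=(1-V)\|d\|>(1-V)\Gamma/4$. Each such step lowers $\sum|u_i|$ by at least this amount, and the sum is initially at most $N\Gamma$. ■

## 3. COMPLEXITY ABOVE THE THRESHOLD

We use two measures of cost. The first counts *evaluations*. In the lower bounds an evaluation may return the whole germ of $F$ at a point, and the algorithm may be adaptive and randomized.

The second is running time on a Turing machine. A family of operators on $\mathbb R^N$ is *explicit* if each is described by a string of length at least $N$, from which $F(x)$ and $F'(x)$ can be computed exactly at rational $x$ in time polynomial in the lengths of the string and of $x$. For this measure $x_0$ and $\Gamma$ are rational, and $p$ is rational or infinite.

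The iterations of Section 2 locate $\alpha$ in polynomial time for explicit problems. Theorems 2.1 and 2.2 require a bounded number of steps, and their constants can be taken rational. In Theorem 2.4 take $V$ rational and round each $s_i$ toward zero to a multiple of $(1-V)\Gamma/8$. This at most doubles the bound on the number of steps.

**Theorem 3.1**

Let $1\le p\le\infty$ and $\rho>\rho_p$. There are $\sigma,c_1>0$ such that the following hold for $C^2$ problems of size $\rho$ and margin $\sigma$ defined on all of $\ell_p^N$.

(i) Suppose an algorithm, with probability at least $1/2$ on each problem, locates $\alpha$ or finds $x$ with $\|F(x)\|<\frac12\|F(x_0)\|$. Then it needs at least $e^{c_1N}$ evaluations for large $N$.

(ii) It is NP-hard to distinguish explicit problems of this kind from explicit operators with $\|F(x)\|\ge\frac12\|F(x_0)\|>0$ for all $x$. Both tasks in (i) are NP-hard.

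We need two lemmas. Let $\mathcal A=\{0,1\}^b$ and $E=\mathbb R^{\mathcal A}$. We give $E$ and $E^n$ their $\ell_p$ norms, normalized so that the all-ones vector $\mathbf 1$ has norm one. Rescaling a norm does not change $A_2\Gamma$. For $a\in\mathcal A$, let $T_a$ permute the coordinates of $E$ by adding $a$ modulo $2$. For $x=(x_1,\dots,x_n)\in E^n$ put $|x|=\frac1n\sum\|x_i\|$.

A *spline* is a $C^2$ piecewise polynomial function on a finite rectangular grid, with rational knots and coefficients.

**Lemma 3.1**

Let $\rho>\rho_p$. There are an integer $b$, rational vectors $u,w\in E$, positive rationals $\lambda,r,\Gamma,c$, and splines $h:E\to\mathbb R$ and $\varphi:E\to[-1,1]$ such that $r<\lambda/2$, $r+\Gamma/2<\|u\|<\Gamma$, and

(i) $h(0)=0$, $h'(0)=0$, and $\Gamma\|w\|\,\|h''(z)\|\le2\rho$ for $\|z\|\le\Gamma$;

(ii) $h$ is affine on $\|z-u\|\le r$, $\ 1+h'(u)w\ne0$, and $u+h(u)w=\lambda\{\mathbf 1+(h'(u)\mathbf 1)w\}$;

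(iii) $\sum_a\varphi(T_az)=0$ for all $z\in E$;

(iv) for every $n$, if $z\in E^n$ satisfies $\|(z_i+u)_i\|\le\Gamma$ and $|z|>r$, then $\frac1n\sum\varphi(z_i)\ge c$.

**Proof**

*Step 1.* We find an obstruction $(u,\lambda\mathbf 1,h)$ of ratio less than $2\rho$ in a space $L_p(\mu)$, where $\mu$ is a probability measure on a finite set, such that

(3.1) $\|u+s\mathbf 1\|>1$ for $s\ne0$.

For $p=2$ or $\infty$, take two equal atoms, $u=(1,-1)$ and $h(s\mathbf 1+tu)=-st$. The ratio is at most $(\lambda+1)/\lambda$, which is less than $2\rho$ for large $\lambda$.

For $p=1$ start from (2.7). For the remaining $p$, start from any obstruction of ratio less than $\min(1,2\rho)$, which exists by Theorem 2.3. Here $d\ne0$, since $h(u)\le1/2$. Perturb $d$ so that none of its coordinates vanishes, and replace $u$ by the normalized point of least norm on $u+\mathbb Rd$. By strict convexity this point is unique and moves continuously.

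In these last two cases put $\lambda=\|d\|$ and $\mu_j=|d_j|^p/\lambda^p$. The map $z\mapsto(\lambda z_j/d_j)_j$ is an isometry onto $L_p(\mu)$ which sends $d$ to $\lambda\mathbf 1$, and (3.1) holds.

*Step 2.* We make $h$ smooth, and affine near $u$. Each change below perturbs $h(u)$, $h'(u)$ and the Lipschitz bound for $h'$ as little as we please.

Mollify $h((1-\eta)z)$, with $\eta$ small, and subtract the affine part at $0$. The new $h$ is smooth on a ball of radius greater than one. By adding a small quadratic form we arrange that $h(u)\ne h'(u)u$.

Write $h=T+R$, where $T$ is the affine part at $u$. Let $\tau$ be the Euclidean distance to $u$, and let $\zeta=\zeta_0(\eta\log(\tau/r_0))$. Here $r_0$ is small, and $\zeta_0$ increases smoothly from $0$ on $(-\infty,-1]$ to $1$ on $[0,\infty)$. We have

$$R=O(\tau^2),\quad R'=O(\tau),\quad \zeta'=O(\eta/\tau),\quad \zeta''=O(\eta/\tau^2).$$

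Hence $(T+\zeta R)''=\zeta h''+O(\eta)$. Replace $h$ by $T+\zeta R$. Fix a rational $r<\min(1/8,\lambda/4)$ such that $h$ is affine within distance $3r$ of $u$.

*Step 3.* Let $\bar s$ denote $s$ clipped to $[-\kappa,\kappa]$, where $\kappa=2+\max|u_j|$. For $p<\infty$ put

$$\Psi(s)=\|u+\bar s\mathbf 1\|^p-\|u\|^p+|s-\bar s|^p.$$

By (3.1), $\Psi$ is positive except at $0$. Also $\Psi(s)/|s|^p\to1$ at infinity. So for some $c_0>0$ we have $\Psi(s)\ge c_0(|s|^p-r^p/2)$ for all $s$.

Choose a rational $\Gamma>1$ very close to $1$. Then make much smaller perturbations so that $u$ and $\lambda$ become rational and the weights of $\mu$ become multiples of $2^{-b}$. We may require

(3.2) $\Psi(s)\ge c_0(|s|^p-\tfrac58r^p),\qquad 0<\Gamma^p-\|u\|^p\le c_0r^p/8.$

For $p=\infty$ keep $u$ and $\mu$, and take $\Gamma\le1+r/8$.

Approximate $T$ by a rational affine function. Approximate $\zeta R$ in $C^2$, on a neighborhood of the ball of radius $\Gamma$, by a spline that vanishes within distance $2r$ of $u$. This is possible because spline quasi-interpolation is local. Subtract the affine part of their sum at $0$ and call the result $h$. Put

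$$w=\frac{\lambda\mathbf 1-u}{h(u)-\lambda h'(u)\mathbf 1}.$$

Then $\|w\|$ is close to the original ratio, which gives (i). Also

$$1+h'(u)w=\frac{h(u)-h'(u)u}{h(u)-\lambda h'(u)\mathbf 1}\ne0,$$

so (ii) holds. Finally, split the atoms into $2^b$ equal ones and compose $h$ with the conditional expectation onto the original atoms. This projection has norm one, so (i) and (ii) now hold in $E$.

*Step 4.* For $p<\infty$, clip vectors coordinatewise and put

$$\varphi_0(z)=2^{-b}\sum_a\|T_a\bar z+u\|^p-\|\bar z+u\|^p.$$

This bounded function satisfies (iii). Since $\|z+u\|^p\ge\|\bar z+u\|^p+\|z-\bar z\|^p$, we get

$$\varphi_0(z)+\|z+u\|^p-\|u\|^p\ge2^{-b}\sum_a\Psi(z_a)\ge c_0(\|z\|^p-\tfrac58r^p).$$

Average this over the $z_i$ in (iv). By (3.2) and Jensen's inequality, the average of $\varphi_0(z_i)$ is at least $c_0r^p/4$.

For $p=\infty$ write $z=(z',z'')$ and put $\varphi_0(z)=\bar z''-\bar z'$. If $\|z+u\|\le\Gamma$, then $z'\le\Gamma-1$ and $z''\ge1-\Gamma$, and there is no clipping. Hence $\varphi_0(z)\ge\|z\|-4(\Gamma-1)$, and the average in (iv) is at least $r/2$.

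To obtain $\varphi$, approximate $\varphi_0$ uniformly by a bounded spline, subtract its average over the $T_a$, and rescale. ■

We use the following result of Guruswami and Sudan [00]. For each fixed $\eta>0$ there are codes $C:\{0,1\}^k\to\{0,1\}^{n_0}$, computable in time polynomial in $k$, such that all messages whose codewords agree with a given word in at least $(\frac12+\eta)n_0$ places can be listed in polynomial time.

**Lemma 3.2**

Fix $b$ and a rational $c>0$. There are maps $\omega:\{0,1\}^k\to\mathcal A^n$, computable in time polynomial in $k$, with the following property. Given rational-valued $f_1,\dots,f_n:\mathcal A\to[-1,1]$, each with sum zero, all $s$ with $\frac1n\sum_if_i(\omega_i(s))\ge c$ can be listed in polynomial time.

**Proof**

Take $\eta=c2^{-b-1}$ and $n=n_0^b$. For $i=(i_1,\dots,i_b)$ put $\omega_i(s)=(C_{i_1}(s),\dots,C_{i_b}(s))$. Expand each $f_i$ in the characters of $\mathcal A$. If $s$ qualifies, then for some nonempty $I\subset\{1,\dots,b\}$,

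$$\frac1n\sum_i\hat f_i(I)\prod_{l\in I}(-1)^{C_{i_l}(s)}\ge2\eta.$$

Pick $l\in I$. For some choice of the other indices, the vector $y=(\hat f_i(I))_{i_l}\in[-1,1]^{n_0}$ has correlation at least $2\eta$ in absolute value with $(-1)^{C(s)}$.

Now $y$ is the average of $\operatorname{sign}(y-\tau\mathbf 1)$ over $\tau\in[-1,1]$. So one of at most $n_0+1$ sign vectors, or its negative, has correlation at least $2\eta$. Decode all these polynomially many words and test each message found. ■

**Proof of Theorem 3.1**

We work in $E^n$ with $x_0=0$. For a word $\omega\in\mathcal A^n$ define

$$\iota z=(T_{\omega_i}z)_i,\qquad \pi x=\frac1n\sum_iT_{\omega_i}x_i.$$

Then $\iota$ is an isometry, $\pi\iota=I$, both maps preserve $\mathbf 1$, and $\|\pi x\|\le|x|\le\|x\|$. Put

$$\alpha_\omega=-\iota u,\qquad G_\omega(x)=x+\iota u+h(u+\pi x)\,\iota w,\qquad F_\omega=G_\omega'(0)^{-1}G_\omega.$$

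The inverse exists because $1+h'(u)w\ne0$. We have $G_\omega(\alpha_\omega)=0$ and $G_\omega'(\alpha_\omega)=I$. By Lemma 3.1(i), $(F_\omega,0,\Gamma)$ has size $\rho$ and margin $1-\|u\|/\Gamma$. Denote its ball by $J_\omega$. All that follows remains true if $\Gamma$ is slightly decreased, so $\Gamma$ can also be made rational in the unnormalized norm.

Let $m(x)$ be the mean of all coordinates of $x$. Choose a spline $g$ with $g(t)=\lambda$ for $|t|\le r$ and $t+g(t)\ge\lambda/2$ for all $t$. Put $F_*(x)=x+g(m(x))\mathbf 1$. Then

(3.3) $\|F_*(x)\|\ge m(F_*(x))\ge\lambda/2=\frac12\|F_*(0)\|$ for all $x$.

By Lemma 3.1(ii), $G_\omega$ is affine for $|x|\le r$, and $G_\omega(0)=G_\omega'(0)\lambda\mathbf 1$. Hence

(3.4) $F_\omega(x)=x+\lambda\mathbf 1=F_*(x)$ for $|x|\le r$ and every $\omega$.

Put $D_\omega(x)=\frac1n\sum\varphi(T_{\omega_i}x_i)$. Let $\chi_\omega=\chi\circ D_\omega$, where the spline $\chi$ equals $0$ on $(-\infty,c/2]$ and $1$ on $[c,\infty)$. By Lemma 3.1(iv),

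(3.5) $D_\omega(x)\ge c$ and $\chi_\omega(x)=1$ whenever $x\in J_\omega$ and $|x|>r$.

This applies to every $x$ that locates $\alpha_\omega$, since then $|x|\ge\|\pi x\|\ge\|u\|-\Gamma/2>r$.

*Part (i).* Choose $\omega$ uniformly at random and let $F=F_*+\chi_\omega(F_\omega-F_*)$. By (3.4) and (3.5), $F=F_\omega$ on $J_\omega$, so $F$ has the required size and margin.

For fixed $x$, Lemma 3.1(iii) shows that $D_\omega(x)$ is an average of $n$ independent variables in $[-1,1]$ with mean zero. By Hoeffding's inequality, $D_\omega(x)<c/2$ except with probability $e^{-nc^2/8}$. When $D_\omega(x)<c/2$, we have $F=F_*$ near $x$, and by (3.3) and (3.5) the point $x$ solves neither task.

Fix the algorithm's random choices and run it on $F_*$ for at most $M$ evaluations. Its evaluation points and output do not depend on $\omega$. Except with probability $(M+1)e^{-nc^2/8}$, it therefore runs identically on $F$ and fails. This proves (i) for $N=2^bn$. For other $N$, add coordinates on which $F$ is the identity.

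*Part (ii).* Let $S\subset\{0,1\}^k$ be the set of satisfying assignments of a formula. Say that $s'$ *beats* $s$ if it precedes $s$ lexicographically. Use the words $\omega(s)$ of Lemma 3.2, with constant $c/2$, and define

(3.6) $\displaystyle F=F_*+\sum_{s\in S}\theta_s\,(F_{\omega(s)}-F_*),\qquad \theta_s=\chi_{\omega(s)}\prod_{s'\in S\text{ beats }s}(1-\chi_{\omega(s')}).$

This operator is $C^2$. It is also explicit. At a rational $x$, Lemma 3.2 lists all $s$ with $D_{\omega(s)}(x)\ge c/2$, and we discard those not in $S$. Every other $\chi_{\omega(s)}$ in (3.6) vanishes near $x$. So only polynomially many terms and factors contribute to $F(x)$ and $F'(x)$.

If $S$ is empty, then $F=F_*$ and (3.3) holds. Otherwise let $s^*$ beat all other elements of $S$, and let $x\in J_{\omega(s^*)}$. If $|x|\le r$, then $F(x)=F_{\omega(s^*)}(x)$ by (3.4). If $|x|>r$, then (3.5) gives $\theta_{s^*}(x)=1$ and $\theta_s(x)=0$ for all other $s$. Thus $F=F_{\omega(s^*)}$ on the whole ball, and the problem has the required size and margin.

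Finally, a point that solves either task has some $s\in S$ on its list, and so yields a satisfying assignment. ■

For $\rho_p<\rho<1/2$ the zero is determined but hard to find. We can say exactly how hard. In the problem SOURCE, a Boolean circuit decides which of any two distinct strings in $\{0,1\}^k$ beats the other. We are promised that one string beats all the others, and we must find it. Gilboa, Goldberg, Koutsoupias and Nisan [25] study the corresponding existence question and place it between $\mathrm P^{\mathrm{NP}}$ and $\mathrm S_2^{\mathrm P}$.

**Theorem 3.2**

Let $\rho_p<\rho<1/2$, and fix a sufficiently small $\sigma>0$. For problems of size $\rho$ and margin $\sigma$ in $\ell_p^N$, locating $\alpha$ takes $e^{\Theta(N)}$ evaluations. For explicit problems it is polynomial-time equivalent to SOURCE.

**Proof**

Given an instance of SOURCE, use (3.6) with $S=\{0,1\}^k$ and the given relation. The preceding proof used only that $s^*$ beats all other strings. A point that locates $\alpha$ has $s^*$ on its list, where $s^*$ is found by pairwise comparison.

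For the converse, scale so that $\Gamma=1$ and put $V=2\rho$. Let $\eta$ be small in terms of $\rho$ and $\sigma$, and let $Z$ be a finite $\eta$-net for the unit ball about $x_0$. Call $a\in Z$ *eligible* if

$$\|a-x_0\|\le1-\sigma/2,\qquad d(a)\text{ exists},\qquad\|d(a)\|\le2\eta/(1-V).$$

By Lemma 2.1, a net point within $\eta$ of $\alpha$ is eligible, and every eligible point in $J$ is within $O(\eta)$ of $\alpha$. Define a tournament on $Z$ as follows.

- An eligible point beats an ineligible one.
- If $a,a'$ are eligible, $\|a-a'\|\ge1/2$, and $d$ exists at their midpoint $m$, then the one closer to $m-d(m)$ wins.
- All other pairs, and all ties, are decided lexicographically.

Let $a\in J$ and $a'\notin J$ be eligible. Then $1<\|a'-\alpha\|\le2-3\sigma/2$. Hence $m\in J$ and $\|d(m)\|\ge\frac12\|m-\alpha\|\ge\frac15$. By (2.4),

$$\|m-d(m)-a\|\le V\|d(m)\|+O(\eta).$$

The distances from $m-d(m)$ to $a$ and to $a'$ add up to at least $2\|d(m)\|$. So $a$ wins. Consequently the lexicographically first eligible point of $J$ beats all other points, and it locates $\alpha$.

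A net with $(3/\eta)^N$ points gives the upper bound on evaluations, and Theorem 3.1 gives the lower bound. For the reduction to SOURCE take a grid of mesh at most $\eta/N$. The inequalities above have room to spare, so norms need only be computed to a fixed accuracy. The tournament is then described by a circuit of polynomial size. ■

In the maximum norm the threshold does not depend on the Lipschitz condition being local.

**Theorem 3.3**

Let $p=\infty$ and $\rho>1/2$. Consider problems of size $\rho$ for which the supremum in (2.1) is taken over all of $\mathbb R^N$. The two tasks of Theorem 3.1(i) still require $e^{\Omega(N)}$ evaluations. For explicit problems, neither can be done in polynomial time unless RP = NP.

**Proof**

Let $\eta>0$ be small and rational. Choose bounded, nondecreasing, 1-Lipschitz splines $\psi$ and $f$, equal to the identity on $[-2,2]$, such that

$$|\psi\psi''|\le\eta,\qquad|f''|\le\eta/\sup|\psi|.$$

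Such a $\psi$ exists because a solution of $\psi\psi''=-\eta/2$, starting at a positive value with slope one, reaches slope zero in finite time. We apply $f$ to vectors coordinatewise.

Put $k(a,y)=\int_0^a(y-|t|)_+\,dt$. This function is $C^1$ and piecewise quadratic, and it vanishes for $y\le0$. Its first partial derivatives are bounded by $y_+$, and its second partial derivatives by $1$.

For $v=(\epsilon,-\epsilon)$ with $\epsilon\in\{\pm1\}^n$, write $x=a(x)\mathbf 1+b(x)v+x_\perp$. Here $a(x)$ is the mean of the $x_i$, and $b(x)$ is the mean of the $v_ix_i$. Then $|a(x)|+|b(x)|\le\|x\|$. Let $\beta=1+\eta$ and $y=\psi(b(f(x)))-\eta$, and define

$$G(x)=x_\perp+(b(x)-\beta)v+\Big\{k\big(a(f(x)),y\big)+\eta\big(y_+^2-1-2(b(x)-\beta)\big)\Big\}\mathbf 1.$$

At $\alpha=\beta v$ we have $y=1$, $G(\alpha)=0$ and $G'(\alpha)=I$.

The map $x\mapsto(a(f(x)),y)$ is 1-Lipschitz into $\ell_1^2$. The second derivatives of its two components, multiplied by $y_+$, have norms at most $\eta$ and $2\eta$. Hence $G'$ is Lipschitz on the whole space with constant $1+9\eta$. With $x_0=0$ and $\Gamma=\beta$, the size is at most $(1+9\eta)(1+\eta)/2\le\rho$.

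Let $P$ be the linear map that fixes $x_\perp$ and satisfies

$$Pv=v-2\eta\mathbf 1,\qquad P\mathbf 1=-\beta v+\eta(2\beta-1)\mathbf 1.$$

Its determinant is $-\eta$, so we may put $F_v=P^{-1}G$. This does not change $A_2$. Wherever $y\le0$,

$$F_v(x)=F_*(x):=x+(1-a(x))\mathbf 1,$$

and $\|F_*(x)\|\ge1=\|F_*(0)\|$. A point that solves either task has $y>0$, and therefore $b(f(x))>\eta$.

Since $f$ is bounded, Hoeffding's inequality for random $\epsilon$ gives the bound on evaluations as before. For running time, take $\epsilon=(-1)^{\omega(s)}$ from Lemma 3.2 with a binary alphabet, and put

$$F=F_*+\sum_{s\in S}(F_{v(s)}-F_*).$$

This operator is explicit. It equals $F_*$ if $S$ is empty, and $F_{v(s)}$ if $S=\{s\}$. A polynomial-time algorithm for either task would thus distinguish formulas with no satisfying assignment from formulas with exactly one. By Valiant and Vazirani [86], that implies RP = NP. ■

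**Remark 3.1**

For $p\ne1,2,\infty$ we have no closed form for $\rho_p$, and we have not determined the cost at $\rho=\rho_p$. We have also not determined the thresholds for polynomial systems of fixed degree, or for $p\neq 2,\infty$ under a global Lipschitz condition. ■

The results of Sections 2 and 3 combine as follows.

**Theorem 3.4**

Fix $1\le p\le\infty$ and $\rho>0$, and consider locating $\alpha$ for problems of size $\rho$ in $\ell_p^N$. Statements about running time refer to explicit problems, with $p$ rational or infinite.

(i) If $\rho<\rho_p$ or $\rho=1/3$, the problem is solvable in polynomial time. The number of evaluations is independent of $N$ for $p<\infty$, and is $O(N)$ for $p=\infty$.

(ii) If $\rho>\rho_p$, the problem is NP-hard and requires $e^{\Omega(N)}$ evaluations.

(iii) If $\rho_p<\rho<1/2$, the zero is uniquely determined. With a sufficiently small fixed margin, the problem takes $e^{\Theta(N)}$ evaluations and is polynomial-time equivalent to SOURCE.

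The thresholds satisfy

$$\rho_1=\tfrac13,\qquad\rho_2=\rho_\infty=\tfrac12,\qquad\tfrac13<\rho_p<\tfrac12\ \text{ for all other }p.$$
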